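# The Eigenvalues of an Elliptic Absolute Value Equation Can Fill an Interval

Claude

*Autonomous unpublished manuscript*

In this paper, we construct in every dimension $N\ge4$ a bounded connected open set, with nonsmooth boundary, on which the Dirichlet problem $-\Delta u-|u|=\lambda u$ has a nonzero solution for every $\lambda$ in an interval. In fact, the Fučík spectrum of the Dirichlet Laplacian on this set contains an open subset of the plane. This answers the open set problem for jumping nonlinearities in the class of general bounded domains. We close with consequences for the absolute value heat equation and for finite difference systems.

## 1. Introduction

Our starting point is the system of absolute value equations
$$Ax-|x|=b. \tag{1}$$
The analyses of the generalized Newton method [1] and of the two-step method of Shi, Iqbal, Arif, and Khan [2] assume that the singular values of $A$ exceed one. Beyond that range, the basic requirement is that $Ax-|x|=0$ have only the zero solution. This is equivalent to a bound $\|x\|\le C\|Ax-|x|\|$, and it allows solvability to be studied by degree theory [3, 4].

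For a matrix, the requirement is generic. It fails for $A-\lambda I$ only if $\lambda$ is an eigenvalue of one of the finitely many matrices $A-S$, with $S$ a diagonal sign matrix. This count says nothing about the large systems that come from differential equations. One such equation is the heat equation $r_t-\Delta r-|r|=0$, treated on an interval in [2, Example 3]. Its separated solutions lead to
$$-\Delta u=\mu_+u^+-\mu_-u^-=\lambda u+c|u|,\qquad u\in H_0^1(\Omega), \tag{2}$$
with $c=1$. Throughout, $\mu=(\mu_+,\mu_-)=(\lambda+c,\lambda-c)$.

The set $\Sigma(\Omega)$ of those $\mu$ for which (2) has a nonzero solution is the spectrum introduced by Fučík [5] and Dancer [6]. For an interval it consists of explicit curves, and in higher dimensions infinitely many curves are known [7]. Whether it can contain an open set is the *open set problem*, which Dancer [8] studied for generic domains. Arias, Campos, Cuesta, and Gossez [9] proved that a functional version of the spectrum has empty interior. To our knowledge, no bounded domain was known for which $\Sigma(\Omega)$ has an interior point.

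We construct such a domain for every $N\ge4$. The mechanism is Whitney's [10]: a function that interlaces the digits of many variables can be very flat on a Cantor set and still take an interval of values there. We build it into the energy by joining finitely many rooms through infinitely many small chambers. Each chamber has a nodal set close to a saddle point, and this produces a logarithmic term in the energy. These terms are rich enough to cancel all errors exactly.

We also borrow weakly coupled rooms from spectral geometry [11], tensor product interpolation from [12], and the straightening of free boundaries from [13]. Our way around a loss of regularity is in the spirit of [14]. The construction is described in Section 2 and justified in Section 3.

Holomorphic maps act between complexified spaces and are real on real data. Quadratic forms are extended bilinearly. Constants $C$ may depend on the integer $d$ below and on objects already chosen, but never on a box $I$ or an index $j$.

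## 2. Proposed Construction

Fix a large even integer $d$ and put $n=2d+1$. Points of $\mathbb R^4$ are written $X=(y,z)\in\mathbb R^3\times\mathbb R$. The ball of radius $r$ about $(0,z)$ is $B_r(z)$, and $B_r=B_r(0)$.

**Rooms.** Choose congruent open circular cones $\Gamma_1,\dots,\Gamma_n\subset\mathbb R^3$, of opening comparable to $n^{-1/2}$, such that the closures of the cones $\pm\Gamma_i$ meet only at $0$. Let $\mathcal W$ be the union of the wedges $\mathcal W_i^\pm=\pm\Gamma_i\times\mathbb R$. We call $\mathcal W_1^+,\dots,\mathcal W_{n-1}^+,\mathcal W_n^-$ the *marked* wedges.

Let $H_i^\pm(y)$ be the positive harmonic function in $\pm\Gamma_i$ that vanishes on the boundary. All are normalized alike and extended by zero. They are homogeneous of degree $\gamma\asymp\sqrt d$. Since the cones are narrow, the next homogeneity exceeds $\gamma+1$. Put
$$H_\xi=\sum_i\xi_i(H_i^+-H_i^-).$$

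Take $(\mathcal W_1^+\cup\mathcal W_1^-)\cap\{|y|<1,|z|<1\}$ and join its halves by a thin handle in $\{|y|\ge1,|z|<1/(8n)\}$. The handle is symmetric about the hyperplane that exchanges the halves. It crosses this hyperplane once, and near the crossing it is straight with a cubical section.

As the handle shrinks, the Dirichlet eigenvalues converge to those of the two halves. Hence, for a thin handle, the lowest odd eigenvalue $\lambda_0$ is the second eigenvalue and is simple. Its eigenfunction vanishes only on the hyperplane.

The $i$th *room* is this set, rotated onto $\pm\Gamma_i$ and translated by $i/(2n)$ in $z$. The rooms are disjoint, and their union $\Omega_0$ equals $\mathcal W$ in $B_{1/2}$. We normalize the eigenfunction $\phi_i$ of room $i$ so that its leading term at the origin is $H_i^+-H_i^-$.

**Zones.** On the cube $(0,\pi)^4$, regard each coordinate $X_k$ as the polar angle on a sphere $S^3$. After the volume is normalized, $u\mapsto u/\prod\sin X_k$ is a unitary map onto the $O(3)^4$-invariant functions on $M=(S^3)^4$. It turns the Dirichlet Laplacian into $\Delta_M-4$. Scaled cubes lift in the same way, and the straight part of a handle lifts to a part of $(S^3)^3\times\mathbb R$.

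We identify functions with their lifts, so points on the walls become interior points. Let $o$ be the lift of the corner $0$. Every smooth invariant function has zero gradient at $o$.

Put $\mathcal L=-\Delta$ in a cube and $\mathcal L=-\Delta-\lambda_0$ in a handle. A *zone* consists of invariant open sets $K'\Subset K$ in a lift and a real invariant solution $v_0\in L^2(K)$ of $\mathcal Lv_0=0$ whose zero set is a compact subset of $K'$.

- The zone is *regular* if $\nabla v_0\ne0$ on $\overline{K'}$.
- It is *singular* if this holds except at $o$, where $v_0=0$ and the Hessian has signature $(9,3)$ or $(3,9)$.

By Hopf's lemma, $\phi_i$ defines a regular zone in the $i$th handle.

**Models.** A *model* is an open set $\mathcal M$, without bounded components, that equals $\mathcal W$ outside $\overline B_{1/2}$. It contains at most one zone, situated in a cube inside $B_{1/2}$. We require that $\mathcal M\setminus\overline{K'}$ be a disjoint union of open sets $\mathcal M^+$ and $\mathcal M^-$, with
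$$\mathcal W_i^\pm\setminus\overline B_{1/2}\subset\mathcal M^\pm,\qquad \pm v_0>0\ \text{ on }K\cap\mathcal M^\pm.$$

Fix a smooth radial $\chi$ equal to $0$ on $B_{2/3}$ and to $1$ outside $B_{5/6}$. Define
$$\mathcal E(g,w)=\int_{\mathcal W}|\nabla((1-\chi)g)|^2+2\int\nabla\chi\cdot(g\nabla w-w\nabla g)+\int_{\mathcal M}|\nabla w|^2. \tag{3}$$
Let $Q(\xi)$ be the minimum of $\mathcal E(H_\xi,w)$ over the Dirichlet completion of $C_c^\infty(\mathcal M)$. For the minimizer, $U_\xi=\chi H_\xi+w$ is harmonic in $\mathcal M$. By Hardy's inequality, the quadratic forms $Q$ are bounded uniformly over all models.

**The Cantor set.** Let $L$ be an integer that is large compared with $d$, and put $\rho=L^{-2}$. Let $\mathcal C_0\subset[0,1]^2$ be the attractor of the maps
$$S_l(t,\nu)=\big(l/L+\rho t,\ \rho^2(\nu+1_{\{l=1\}})\big),\qquad 0\le l<L.$$
A *cell* of level $k$ is a set $S_{l_1}\cdots S_{l_k}\mathcal C_0$, and $l_1,\dots,l_k$ are its digits. The inverse of this composition gives normalized coordinates $(\hat t,\hat\nu)$.

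Put $\mathcal C=\mathcal C_0^d$. A *box* of type $\mathbf n\in\mathbb N_0^d$ is a product of cells of levels $n_1,\dots,n_d$. Its *polydisc* is the complex set $\{|\hat t_i|,|\hat\nu_i|\le2\}$. We use the coordinates $\omega=(t,s)$, where $s_i=t_i^2+\nu_i$. All polydiscs lie in a fixed compact subset of $D=\{|t_i|,|s_i|<10\}$.

For a box $I$, the entries of $\mathbf y_I=(1,\hat t_i,\hat t_i^2+\hat\nu_i)_{i\le d}$ are affine in $\omega$. For small $e\in\mathbb R^{2d+1}$ and small $\alpha>0$, put
$$\ell_{I,e}=12d+\sum_i(\hat t_i^2+\hat\nu_i)+e\cdot\mathbf y_I,\qquad D_{I,e}=\{\omega\in D:|\ell_{I,e}|>1,\ |\arg\ell_{I,e}|<\alpha/2\}.$$

Let $m_1(\omega)\in[0,1]$ have the base $L$ expansion that lists the first digits of the factors $1,\dots,d/2$, then their second digits, and so on. Define $m_2$ in the same way from the other factors. Then $\mathfrak m=(m_1,m_2)$ maps $\mathcal C$ onto $[0,1]^2$.

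We use the weights and exponents
$$W(\mathbf n)=L^{\|\mathbf n\|_{3/2}+\iota\|\mathbf n\|_1},\qquad \iota=\frac{d^{-1/3}}{100},$$
$$\sigma_0=\frac d5,\qquad\sigma_1=\frac d4,\qquad\sigma=\frac d3,\qquad\kappa=2d^{1/3},\qquad\beta=\frac{\gamma+1}{\gamma+2}.$$
Since $\|\mathbf n\|_1\le d^{1/3}\|\mathbf n\|_{3/2}$, there are at most $W(\mathbf n)^{\kappa/2}$ boxes of type $\mathbf n$.

**The domain.** Lemma 6 supplies models $\mathcal M_j$ with nondecreasing weights $W_j\ge1$ and $\sum W_j^{-\kappa}<\infty$. For small $\theta,\varepsilon>0$ and *strengths* $0\le k_j\le CW_j^{32-\sigma}$, put
$$R_j=\theta W_j^{-3\kappa},\qquad z_j=6\sum_{i\ge j}R_i\le C\theta W_j^{-2\kappa},\qquad r_j=(\varepsilon k_j)^{1/(2\gamma+4)}. \tag{4}$$
We have $\sigma/\gamma\asymp\sqrt d\gg\kappa$, so $r_j\le R_j^2$ for all $j$ once $\varepsilon$ is small. The balls $B^j=B_{R_j}(z_j)$ are disjoint and accumulate only at the origin.

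Define the bounded open set $\Omega$ by replacing $\Omega_0$, inside each $B^j$ with $k_j>0$, by $(0,z_j)+r_j\mathcal M_j$. Outside the sets $\overline{K'}$ of all zones, $\Omega$ splits into a positive part $\Omega^+$ and a negative part $\Omega^-$. Consider
$$J(u)=\int|\nabla u|^2-Vu^2, \tag{5}$$
where $V=\mu_\pm$ on $\Omega^\pm$, and $V=\mu_\pm$ according to the sign of $u$ on each $K'$. A critical point of $J$ solves (2) if $\pm u\ge0$ on $\Omega^\pm$. The choices are made in the order shown in Algorithm 1.

> **Algorithm 1**
>
> Step 1: fix $d$, the rooms, and the Cantor set.
>
> Step 2: choose the models by Lemma 6.
>
> Step 3: choose a small $c_0>0$ and the point $\mu^0$ of Lemma 7. Then choose $\theta$, and then $\varepsilon$.
>
> Step 4: choose the strengths so that (2) has a nonzero solution at $\mu=\mu^0+\varepsilon^2\mathfrak m(\omega)$ for every $\omega\in\mathcal C$.

## 3. Existence Analysis

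### 3.1. Functions on the Cantor set

No nonzero polynomial vanishes on $\mathcal C_0$. Indeed, composition with any $S_l$ maps the space of such polynomials of bounded degree bijectively onto itself. This space is therefore invariant under the two independent translations $S_0^{-1}S_1$ and $S_0^{-1}S_2$, so its elements vanish on a lattice.

We can thus choose an interpolation operator $P_0$, with nodes in $\mathcal C_0$, onto the polynomials in $(t,\nu)$ of degree less than $d^2$. Let $P_k$ be its copy on each cell of level $k$, and let $P_{-1}=0$. For a continuous $f$ on $\mathcal C$ with values in a Banach space, put
$$\Delta_{\mathbf n}=\bigotimes_i(P_{n_i}-P_{n_i-1}),\qquad \|f\|_a=\sum_{\mathbf n}W(\mathbf n)^a\|\Delta_{\mathbf n}f\|_\infty.$$
The partial sums $P_k^{\otimes d}f$ of $\sum\Delta_{\mathbf n}f$ converge uniformly to $f$. For scalar functions, the unit ball of $\|\cdot\|_\sigma$ is compact in every lower norm and in the uniform norm.

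**Lemma 1.** *Let $\sigma_0\le a\le\sigma$.*

*(a) If on each box of type $\mathbf n$ the function $f$ extends holomorphically to the polydisc, with bound $M$, then $\|f\|_a\le CMW(\mathbf n)^a$.*

*(b) For bounded bilinear products, $\|fg\|_a\le C(\|f\|_a\|g\|_{\sigma_0}+\|f\|_{\sigma_0}\|g\|_a)$.*

*(c) We have $\|\mathfrak m\|_\sigma<\infty$. If $F$ is holomorphic near the graph of $\mathfrak m$, then*
$$\|(\partial_\omega F)(\cdot,\mathfrak m)\|_{\sigma_0}\le C\|F(\cdot,\mathfrak m)\|_{\sigma_1}.$$

*(d) If, for each box $I$ of type $\mathbf n$, $f_I$ is holomorphic on $D_{I,e}$ with $|f_I|\le|\ell_{I,e}|^9$, then $\|\sum_If_I\|_a\le CW(\mathbf n)^a$.*

*(e) Let $F$ be holomorphic and bounded by $M$ on $D_{I,e}\times\{\|w\|<r\}$, and let $W$ be the weight of the type of $I$. If $\|w\|_{\sigma_0}\le r/C$, then*
$$\|F(\cdot,w)\|_a\le CM\big(W^a+W^{\sigma_0}\|w\|_a/r\big).$$
*The same holds with $D$ in place of $D_{I,e}$ and $W=1$. In that case the first term can be omitted if $F(\cdot,0)=0$.*

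*Proof.* (a) Taylor expansion in one factor gives $\|\Delta_{\mathbf m}f\|_\infty\le CM\rho^{d^2\max_i(m_i-n_i)^+}$. Also,
$$W(\mathbf m)\le W(\mathbf n)L^{2\|(\mathbf m-\mathbf n)^+\|_1-\iota\|(\mathbf n-\mathbf m)^+\|_1}.$$
Summing over $\mathbf m$ proves the claim.

(b) By the interpolation formula, $\Delta_{\mathbf n}f$ satisfies the hypothesis of (a) with $M=C\|\Delta_{\mathbf n}f\|_\infty$. Apply (a) to $\Delta_{\mathbf n}f\,\Delta_{\mathbf m}g$, with type $\mathbf n\vee\mathbf m$. By convexity, $(1+x^{3/2})^{2/3}\le1+0.59x$ on $[0,1]$. Hence
$$W(\mathbf n\vee\mathbf m)\le W(\mathbf n)W(\mathbf m)^{3/5}\quad\text{if }\|\mathbf m\|_{3/2}\le\|\mathbf n\|_{3/2}.$$
Since $\sigma_0=3\sigma/5$, the claim follows.

(c) The $k$th digit of one factor enters $\mathfrak m$ with size $O(L^{-kd/2})$, and its type has weight $L^{(1+\iota)k}$. So (a) gives the first statement.

Put $f=F(\cdot,\mathfrak m)$. Differentiating the polynomials $\Delta_{\mathbf n}f$ costs at most $CW(\mathbf n)^4$. By (a), the limit of $\partial_\omega P_k^{\otimes d}f$ has $\sigma_0$-norm at most $C\|f\|_{\sigma_1}$. On the box of type $(k,\dots,k)$ containing $\omega_0$,
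$$f=F(\cdot,\mathfrak m(\omega_0))+O(L^{-kd/2}).$$
Differentiation there costs only $CL^{4k}$. The limit at $\omega_0$ is therefore $\partial_\omega F(\omega_0,\mathfrak m(\omega_0))$.

(d) Suppose that a point of $\mathcal C_0$ lies outside a cell, and that the smallest cell containing both is $m$ levels higher. In the coordinates of the given cell,
$$\rho^{-m}/(2L)\le|\hat t|\le\rho^{-m},\qquad|\hat\nu|\le8\rho\,\hat t^2. \tag{6}$$
Let $I^m\supset I$ be the box of type $(\mathbf n-m\mathbf1)^+$, for $0\le m\le\max n_i$, and let $I^{-1}=\emptyset$. By (6), $\ell_{I,e}\asymp\rho^{-2m}$ on $I^m\setminus I^{m-1}$. For a fixed large $m_0$, this shell is a union of boxes of type $(\mathbf n-m\mathbf1)^++m_0\mathbf1$ whose polydiscs lie in $D_{I,e}$.

Put $b_m=\sum_i\min(n_i,m)\ge m$. Exactly $L^{b_m}$ boxes $I$ share a given $I^m$. By (a), all the $m$th shells together contribute at most
$$CW(\mathbf n)^aL^{(1-\iota a)b_m+36m}.$$
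This is summable because $\iota a\ge38$ for large $d$.

(e) Expand $F$ in powers of $w$. The multilinear coefficient of order $k$ is bounded by $M(3/r)^k$. Apply (d), or (a), to the coefficients and (b) to the products. $\square$

Put $\Psi(x)=x^8\log x$.

**Lemma 2.** *There are a finite set $\mathcal T$ of small vectors and real linear functionals $b_{I,e}$, $e\in\mathcal T$, such that $|b_{I,e}(\varphi)|\le C\|\Delta_{\mathbf n}\varphi\|_\infty$ for $I$ of type $\mathbf n$, and*
$$\Big\|\varphi-\sum_{I,e}b_{I,e}(\varphi)\Psi(\ell_{I,e})\Big\|_\sigma\le\tfrac18\|\varphi\|_\sigma.$$

*Proof.* On a box $I$ of type $\mathbf n$, the function $\Delta_{\mathbf n}\varphi$ is a combination of monomials $p$ in $\mathbf y_I$ of degree at most $d^3$. The coefficients are $O(\|\Delta_{\mathbf n}\varphi\|_\infty)$.

Write $\ell=\ell_{I,0}$. On the polydisc of $I$ we have $|\ell-12d|\le6d$. By (6), $|\ell|\ge20d$ on the other polydiscs of type $\mathbf n$. On all of them,
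$$|\mathbf y_I|\le C\operatorname{Re}\ell,\qquad \sum_{I\text{ of type }\mathbf n}|\ell_{I,0}|^{-d}\le C.$$

Let $\eta>0$ and $m=d^3+d$. By Runge's theorem, there is a real polynomial $P$ such that $w^mP(w)$ is close to $1$ on the disc $\{w:|w^{-1}-12d|\le6d\}$, while $P$ is close to $0$ on $\{|w|\le1/(20d)\}$. We can thus arrange
$$|p\,\ell^{-m}P(1/\ell)-p\,1_I|\le\eta|\ell|^{-d}$$
on all these polydiscs, where $1_I$ is extended to them as a constant.

Each term $p\ell^{-k}$, $k\ge m$, is a constant multiple of a derivative of $\Psi(\ell+e\cdot\mathbf y_I)$ with respect to $e$ at $0$. Replace that derivative by a difference quotient. The relative error tends to zero with the step, uniformly in $I$. A fixed small step therefore gives total error at most $2\eta|\ell|^{-d}$.

Sum over $I$, apply Lemma 1(a), sum over $\mathbf n$, and take $\eta$ small. $\square$

### 3.2. The energy of a zone

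Let $\mathcal Y$ be the space of invariant $L^2(K)$ solutions of $\mathcal Lv=0$. For real functions and small real $\mu$, define
$$\Phi(v)=\int_{K'}v|v|+\int_{K\setminus K'}\operatorname{sign}(v_0)v^2,$$
$$\mathcal N(v,\mu)=\min_{w\in H_0^1(K)}\Big\{\langle\mathcal Lw,w\rangle-\lambda\int_K(v+w)^2-c\,\Phi(v+w)\Big\}.$$
The minimized functional is strictly convex. Both $\Phi$ and $\mathcal N$ are positively homogeneous of degree two in $v$.

Put $\delta=v(o)$ for a singular zone and $\delta=1$ for a regular one. Let
$$\mathcal O=\{v\in\mathcal Y_{\mathbb C}:\|v-v_0\|<\alpha,\ \delta\neq0,\ |\arg\delta|<\alpha\}.$$

**Lemma 3.** *For small $\alpha$, $\Phi$ extends to a bounded holomorphic function on $\mathcal O$. The function $\mathcal N$ extends holomorphically to $v\in\mathcal O$, $|\mu|<|\delta|^5/C$, and there*
$$\mathcal N(v,\mu)=-\lambda\int_Kv^2-c\,\Phi(v)+O(|\mu|^2|\delta|^{-5}). \tag{7}$$
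*For real data in this set, the minimizing function $v+w$ has the sign of $v_0$ on $\partial K'$.*

*Proof.* We treat a singular zone. Fix a small $\delta_0>0$ and suppose that $|\delta-\delta_0|<2\alpha\delta_0$. Put
$$v_*=v_0+\delta_0,\qquad \mathbf X=\nabla v_0,\qquad m^2=|\mathbf X|^2+\delta_0.$$
Near $o$ we have $|v_0|\le C|\mathbf X|^2$. Hence, for a small fixed $a$, the set $S=\{x\in K':|v_*|<am^2\}$ is relatively compact in $K'$, and $|\mathbf X|\asymp m$ on it.

By analytic regularity, elements of $\mathcal Y$ extend boundedly to a fixed complex neighborhood of $\overline{K'}$. The flow $e^{\eta\mathbf X}$ is defined there for small complex $\eta$. Since $\nabla v(o)=0$,
$$v(e^{\eta\mathbf X}x)-v_*(x)=\eta|\mathbf X|^2+O\big((\alpha+|\eta|^2)m^2\big). \tag{8}$$

Let $w$ be complex and invariant, with $\|w\|_{C^{1,1/2}(\overline{K'})}\le\alpha\delta_0$. Divide (8) by $m^2$ and rescale balls of radius comparable to $m$. The implicit function theorem gives a unique small $\eta$ on $S$ such that
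$$v(e^{\eta\mathbf X}x)+w(x)=v_*(x),\qquad |\eta|+m|\nabla\eta|+m^{3/2}[\nabla\eta]_{1/2}\le C\alpha.$$
Multiply $\eta$ by a cutoff in $v_*/m^2$ that is supported in $S$ and equals $1$ where $|v_*|\le am^2/2$. Let $T=e^{\eta\mathbf X}$ be the resulting map, extended by the identity. It is $C\alpha$-close to the identity in $C^1$. Its $C^{1,1/2}$ norm is bounded after rescaling balls of radius $\sqrt{\delta_0}$.

Let $\mathcal L_T$ be the pullback of $\mathcal L$, defined with the complexified metric. It is coercive, and $\mathcal L_T(v\circ T)=0$ by the chain rule. Let $V_*=\mu_\pm$ according to the sign of $v_*$ in $K'$ and of $v_0$ outside $K'$. Solve
$$(\mathcal L_T-V_*)w'=V_*\,v\circ T,\qquad w'\in H_0^1(K).$$
Then $\|w'\|_{H^1}\le C|\mu|$. Interior estimates on balls of radius $\sqrt{\delta_0}$, in dimension $12$, give
$$\|w'\|_{C^{1,1/2}(\overline{K'})}\le C|\mu|\delta_0^{-4}.$$
For $|\mu|<\delta_0^5/C$, the holomorphic map $w\mapsto w'$ sends its ball into the ball of one tenth the radius. By Cauchy's estimate it contracts the latter. Its fixed point $w$ is holomorphic in $(v,\mu)$.

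For real data, $T$ is a diffeomorphism. The function $v\circ T+w$ equals $v_*$ where $|v_*|\le am^2/2$, and by (8) it has the sign of $v_*$ on the rest of $\overline{K'}$. Thus $w\circ T^{-1}$ solves the Euler equation and is the minimizer. This proves the sign statement, and it gives
$$\mathcal N=-\int_KV_*\,(v\circ T+w)(v\circ T)\,T^*d\mathrm{vol}.$$
The right side is holomorphic and $O(|\mu|)$. Extensions for different $\delta_0$ agree by the identity theorem. Taylor expansion in $\mu$ gives the extension of $\Phi$ and (7).

For a regular zone, take $v_*=v_0$ and $m=|\mathbf X|$, and read $\delta_0$ as $1$ in the estimates. $\square$

**Lemma 4.** *For a singular zone and small $\alpha$,*
$$\Phi(v)=A_0(v)+A_1(v)\,\delta^8\log\delta\quad\text{on }\mathcal O,$$
*where $A_0,A_1$ are bounded and holomorphic on the whole ball $\|v-v_0\|<\alpha$. The number $A_1(v_0)$ is nonzero and has opposite signs for the two signatures.*

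*Proof.* It suffices to treat $\int_{K'}(v^+)^2$ for real $v$. The analytic Morse lemma gives coordinates near $o$, depending holomorphically on $v$, in which
$$v=\delta+|Y_+|^2-|Y_-|^2,\qquad Y_\pm\in\mathbb R^{n_\pm}.$$
Fix a small $r$ and remove the piece $\{|Y_+|<r,\ v>0\}$. The remaining region has two moving boundaries, which are regular analytic hypersurfaces meeting transversally. They can be straightened by flows, as in Lemma 3, uniformly for $v$ near $v_0$. So that region contributes a function holomorphic near $v_0$.

In the removed piece, integrate over $Y_-$ and over the direction of $Y_+$. The result is
$$\int_0^r t^{n_+-1}(\delta+t^2)^{2+n_-/2}g(t^2,v)\,dt,$$
with $g$ holomorphic and $g(0,v_0)>0$. Both $n_\pm$ are odd, so this is a series in the elementary integrals
$$\int_0^r\frac{t^{2k}\,dt}{\sqrt{\delta+t^2}}=h_k(\delta)-\frac12\binom{-1/2}{k}\delta^k\log\delta.$$
Here $h_k$ is holomorphic and $O((Cr^2)^k)$ for $|\delta|<r^2/4$, so the series converges for small $r$.

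By homogeneity, the logarithmic terms are divisible by $\delta^8$. The leading coefficient is $-\frac12g(0,v_0)\binom{2+n_-/2}{8}$. Finally, $\binom{7/2}{8}>0>\binom{13/2}{8}$. $\square$

### 3.3. The choice of models

Let $P_y$ be the Poisson kernel of the cube with pole $y$ in the open face $X_4=\pi$. Its lift is positive and analytic away from the lifted pole, where it tends to $+\infty$.

**Lemma 5.** *(a) There are finite positive combinations $P^\pm$ of Poisson kernels, with disjoint sets of poles and $P^\pm(o)=1$, such that $v_0=P^+-P^-$ defines a singular zone. Here $K$ is the complement of small neighborhoods of the poles.*

*(b) Assign a wedge $\mathcal W_{i_l}^{s_l}$ to each of finitely many distinct poles $y_l$. For $a_l>0$ and small $\varepsilon_*>0$, the cube can be joined to just these wedges so that, in the cube and away from the poles,*
$$\varepsilon_*^{-1}U_\xi\longrightarrow\sum_ls_la_l\xi_{i_l}P_{y_l}\qquad(\varepsilon_*\to0).$$
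*The convergence is locally uniform in $(a_l)$, and $U_\xi$ is continuous in $(a_l)$.*

*Proof.* (a) The functions $\sinh(\sqrt3\,mX_4)\prod_{k\le3}\sin mX_k$, $m=1,2$, are Poisson integrals over the face. Normalize their lifts to equal $1$ at $o$ and subtract. The difference has the 2-jet
$$\tfrac12(X_1^2+X_2^2+X_3^2-3X_4^2).$$
Jets form a finite-dimensional space, so some finite combination $v_1$ of kernels has the same 2-jet.

For each point $x\ne o$ of the closed cube, some lifted combination vanishes at $o$ but not at $x$. Otherwise, the normalized Green functions with poles $x$ and $o$ would have proportional Cauchy data on an open part of the face. They would then be proportional, although their singularities differ.

By compactness, finitely many such combinations and $v_1$ have no common zero outside a small neighborhood of $o$. By Sard's theorem, a generic small perturbation of $v_1$ within their span has a regular zero set outside that neighborhood. Inside it, $o$ remains the only critical point. There are no zeros near the poles. Separating the positive and negative coefficients and normalizing gives (a).

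(b) Remove $\overline B_{1/2}$ from $\mathcal W$ and place the cube inside this ball. Extend the wedges by disjoint channels, each ending in the exterior half-ball at its pole. Open a disc of radius $r_l\asymp\varepsilon_*^{1/4}$ in the wall at $y_l$.

Let $U^0$ be the solution with the discs closed. It vanishes in the cube. By Hopf's lemma, its normal derivative on the channel side of $y_l$ is a positive multiple of $s_l\xi_{i_l}$. The difference $w=U_\xi-U^0$ satisfies
$$\int\nabla w\cdot\nabla\psi=\int_{\text{discs}}\psi\,\partial_\nu U^0.$$
The trace inequality gives $\|\nabla w\|\le C\varepsilon_*^{1/2}$. Hence $w(y_l+r_l\,\cdot)/r_l$ converges weakly to the unique finite energy solution of the same problem for a unit disc in a hyperplane.

Test the limit problem with its own solution. This shows that its integral over the disc is a positive multiple of $s_l\xi_{i_l}$. So the boundary values of $U_\xi$ on the $l$th disc have $L^1$ norm $O(r_l^4)$ and integral $r_l^4(b_ls_l\xi_{i_l}+o(1))$, with $b_l>0$. Take $r_l^4=\varepsilon_*a_l/b_l$ and use the Poisson formula. Continuity follows by dilating the discs. $\square$

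We use (b) with the following observation. A pole can be split into several nearby poles, attached to different wedges of the same sign, with arbitrarily small effect on $K$. In the resulting model, the zone has base function $\varepsilon_*v_0$, and $\mathcal O$ is multiplied by $\varepsilon_*$.

Below, $\xi=E(\omega)$, where $E$ is an affine bijection onto $\{\xi_n=1\}$. For the model $\mathcal M_j$, let $Q_j$ be its quadratic form and put $\Phi_j(\omega)=\Phi(U_\xi)$. Put $\Phi_j=0$ if there is no zone.

**Lemma 6.** *One can choose $E$, with $E(2D)$ in any prescribed neighborhood of $\mathbf1$, and models $\mathcal M_j$ with nondecreasing weights $W_j$ and sets $D_j$, such that the following hold.*

*(i) Finitely many models, called coarse, have a regular zone or none. For these, $W_j=1$ and $D_j=D$. The others are indexed by $(I,e,\pm)$, $e\in\mathcal T$, with $W_j$ the weight of the type of $I$ and $D_j=D_{I,e}$. Each has one of two fixed singular zones, and its cube is joined only to marked wedges. In particular, $\sum W_j^{-\kappa}<\infty$.*

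*(ii) For $\omega\in D_j$, the ball of radius $W_j^{-4}/C$ about $U_\xi$ lies in $\mathcal O$, and $|\delta|\ge W_j^{-4}/C$ on it.*

*(iii) There is a finite set $\mathcal I$ of coarse models that joins all the rooms. These models have strengths $k_j(q)>0$, continuous in an arbitrary real quadratic form $q$, such that*
$$\sum_{j\in\mathcal I}k_j^\beta Q_j=q,\qquad\sum_{j\in\mathcal I}k_j\Phi_j=0.$$

*(iv) For real $\varphi$ with $\|\varphi\|_\sigma\le1$, the other models have strengths $0\le k_j(\varphi)\le CW_j^{32-\sigma}$, continuous for the uniform norm, such that*
$$\Big\|\sum_{j\notin\mathcal I}k_j\Phi_j-\varphi\Big\|_\sigma\le\tfrac12.$$

*Proof.* The image of a model under $(y,z)\mapsto(-y,z)$ will be called its *twin*. It has the same $Q_j$ and the opposite $\Phi_j$.

*Quadratic forms.* Removing a small closed ball from $\mathcal W_i^+$ gives a positive multiple of $\xi_i^2$. Enlarging this wedge locally gives a negative multiple.

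Next, join $\mathcal W_i^+$ to $\mathcal W_k^+$ by a channel, or to $\mathcal W_k^-$ through a cube with two poles. In the second case, Sard's theorem gives a regular zone for generic $a_1/a_2$. The part of $U_\xi$ generated by $H_i^+$ is positive and decays in the other wedge, so its first angular coefficient there is positive. By Green's formula in (3), $Q$ is a diagonal form plus a multiple of $\xi_i\xi_k$. The multiple is negative in the first case and positive in the second.

These finitely many forms generate all quadratic forms as a cone. Hence every $q$ is a strictly positive combination of them, with coefficients continuous in $q$. Use each model together with its twin, with equal strengths. This proves (iii).

*Singular models.* Take $v_0$ from Lemma 5(a), and fix $\alpha$ so that Lemmas 3 and 4 hold for $\pm v_0$. By Lemma 5(b), $v_\xi=\varepsilon_*^{-1}U_\xi$ can be made arbitrarily close to
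$$\frac1{n-1}\sum_{i<n}a_i\xi_iP^+-a_n\xi_nP^-,$$
uniformly for $(a_i)$ in an arbitrarily small cube about $\mathbf1$. Fix $\varepsilon_*$ small. By Brouwer's theorem, the linear forms $\xi\mapsto v_\xi(o)$ then cover a neighborhood of
$$\ell^0(\xi)=\frac1{n-1}\sum_{i<n}\xi_i-\xi_n.$$
Exchanging $P^+$ and $P^-$ gives the same statement for $-v_0$.

Choose $\xi^*$ with $\xi_n^*=0$ and $\ell^0(\xi^*)=1$, and a linear isomorphism $E'$ from $\mathbb R^{2d-1}$ onto $\{\xi_n=\ell^0=0\}$. For small $\eta>0$, put
$$E(t,s)=\mathbf1+\eta^2s_1\xi^*+\eta E'(t,s_2-s_1,\dots,s_d-s_1).$$
The sum of the coefficients of the $s_i$ in $\ell_{I,e}$ is comparable to $L^{4\max n_i}$. After division by this sum, $\ell_{I,e}$ equals $s_1$ plus an affine function of $(t,s_i-s_1)$ with bounded coefficients.

Thus, for some $\eta_j$ with $W_j^{-4}/C\le\eta_j\le1$, the function $\eta_j\ell_{I,e}$ is the restriction of a linear form in $\xi$ within $O(\eta)$ of $\ell^0$. For small $\eta$ we obtain models of both signatures with
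$$v_\xi(o)=\eta_j\ell_{I,e}(\omega)\quad\text{exactly}.$$
Decreasing $\eta$ also gives (ii) for all the models chosen so far.

By Lemma 4,
$$\Phi_j=h_j+b_j(1+g_j)\Psi(\ell_{I,e}).$$
Here $h_j$ and $g_j$ are holomorphic on $D$, and $|h_j|\le C(1+\log W_j)$. The constants $b_j$ satisfy $|b_j|\ge W_j^{-32}/C$ and have opposite signs for the two signatures. The function $g_j=A_1(v_\xi)/A_1(\pm v_0)-1$ can be made uniformly as small as we wish by the preceding choices.

Put $k_j=(b_{I,e}(\varphi)/b_j)^+$. By Lemmas 2 and 1(d), the sum over the singular models satisfies
$$\Big\|\sum k_j\Phi_j-\varphi-h\Big\|_\sigma\le\tfrac14,\qquad h=\sum k_jh_j.$$
The function $h$ is holomorphic on $D$ and bounded uniformly in $\varphi$. By Lemma 1(a), its Taylor polynomial of some fixed degree approximates it within $1/8$.

*Polynomials.* By Lemma 4, $g(\delta)=\Phi(v_0+\delta P^+)$ is analytic for small $\delta>0$ and is not a polynomial. Choose $\delta_1$ such that no derivative of $g$ vanishes at $\delta_1$ and $v_0+\delta_1P^+$ defines a regular zone.

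For a small positive vector $a$, Lemma 5(b) gives models in which $v_\xi$ is arbitrarily close to
$$\xi_n(v_0+\delta_1P^+)+(a\cdot\xi)P^+.$$
Up to positive factors, these models and their twins approximate $\pm g(\delta_1+a\cdot\xi)$ uniformly on $D$. Difference quotients in $a$ then approximate every monomial. Finitely many of these models therefore cancel the Taylor polynomial of $h$ within $1/8$, with bounded continuous nonnegative strengths. This proves (iv). $\square$

### 3.4. Reduction to the rooms

Let $\mathcal H=H_0^1(\Omega_0)$. For $u\in\mathcal H$, let $v_i$ solve $\mathcal Lv_i=0$ in the zone $K_i$ of the $i$th handle, with $u-v_i\in H_0^1(K_i)$. Define $\hat J(u)$ by taking (5) with $V=\lambda_0$ on each $K_i$ and adding
$$\sum_i\mathcal N\big(v_i,\mu-(\lambda_0,\lambda_0)\big).$$
This eliminates the interiors of the zones by minimization. By Lemma 3, $\hat J$ is holomorphic for $u$ near $\sum\phi_i$ and $\mu$ near $(\lambda_0,\lambda_0)$. We take $E(2D)$ close enough to $\mathbf1$ that this neighborhood contains $\sum\xi_i\phi_i$ with a margin.

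Choose a test function $\psi_i$ in room $i$, supported outside $B_{1/2}\cup K_i$, with $\int\psi_i\phi_i=1$. Put $\zeta_i=\int u\psi_i$. Let $Z$ be the space of sequences $f=(f_j)$ in $\mathcal H^*$ such that $f_j(u)$ depends only on $u|_{B^j}$, with norm
$$\|f\|_Z=\sum_jR_j^{-\gamma-2}\|f_j\|.$$
From now on, $C$ is independent of $c_0,\theta,\varepsilon$. Constants $C'$ may depend on $c_0$ and $\theta$, but not on $\varepsilon$.

**Lemma 7.** *For small $c_0>0$ there is $\mu^0=(\lambda_0,\lambda_0)+O(c_0)$, with $c=c_0$, for which the following holds. Let $\mathcal B=\{|\mu-\mu^0|+\|f\|_Z<c_0\}$. There are holomorphic maps $u\in\mathcal H$ and $p\in\mathbb C^n$ on $2D\times\mathcal B$, bounded by $C$, such that*
$$\hat J'(u)+\sum_jf_j=\sum_ip_i\psi_i. \tag{9}$$
*At $(\mu^0,0)$ we have $p=0$, $\hat J(u)=0$, and $u=\sum\xi_i\tilde\phi_i$, where $\tilde\phi_i=\phi_i+O(c_0)$ is supported in room $i$. On each marked wedge,*
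$$\|\nabla(u-H_\xi)\|_{L^2(B^j)}\le CR_j^{\gamma+1}z_j. \tag{10}$$
*On the other wedges, (10) holds with $z_j+c_0$ in place of $z_j$.*

*Proof.* Since $\lambda_0$ is simple, the implicit function theorem continues the eigenpair of one room to $c=c_0$. The rooms are congruent, so they share the resulting $\mu^0$. The same theorem solves (9) for $(u,p)$ in terms of $(\zeta,\mu,f)$. Homogeneity gives the statements at $(\mu^0,0)$. It remains to replace $\zeta$ by $\xi$ and prove (10).

Write $[g]_B=\|\nabla g\|_{L^2(B)}$ in one wedge. A homogeneous Dirichlet harmonic function of degree less than $\gamma+1$ has zero $z$-derivative, and hence is a multiple of $H=H_i^\pm$. Let $g$ solve $-\Delta g=\mu_\pm g$ in a small ball $B_R(z)$, with zero values on the wedge boundary. Separation of variables gives a leading coefficient $x$ with $|x|\le CR^{-\gamma-1}[g]_{B_R(z)}$, and
$$[g]_{B_r(z)}\le C(r/R)^{\gamma+1}[g]_{B_R(z)}, \tag{11}$$
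$$[g-xH]_{B_r(z')}\le Cr^{\gamma+1}(|z'-z|+r)R^{-\gamma-2}[g]_{B_R(z)}. \tag{12}$$
Here $r\le R$ in (11), and $|z'-z|+r\le R/4$ in (12). To obtain (12), subtract the first mode $xH(1+O(|X-(0,z)|^2))$. The remainder decays about $z$ with exponent $\gamma+2$. Then apply (11) to it about $z'$, starting from radius $|z'-z|+r$.

In a fixed small ball about the origin, write $u=g_0+\sum_{i\ge1}g_i$. Here $g_i$ has source $-f_i/2$ and zero boundary values, and $g_0$ has no source. Each $g_i$ has energy norm at most $C\|f_i\|$ and no source in $B_{R_i}$. Let $x_i$ be its leading coefficient at $0$. We claim that
$$[g_i-x_iH]_{B^j}\le CR_j^{\gamma+1}z_jR_i^{-\gamma-2}\|f_i\|.$$
If $z_j\le R_i/8$, this is (12). Otherwise it suffices to show that $[g_i]_{B^j}\le C(R_j/R_i)^{\gamma+1}\|f_i\|$. That is immediate for $j\le i$. For $j>i$ it follows from (11) in $B_{R_i}(z_j)$.

Apply (12) to $g_0$ and sum. In each wedge, $u$ has a coefficient $x$ at the origin, bounded and holomorphic in the data, with $[u-xH]_{B^j}\le CR_j^{\gamma+1}z_j$.

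Call the coefficients in the marked wedges $\xi_1,\dots,\xi_{n-1},-\xi_n$. They differ from $\zeta_1,\dots,\zeta_{n-1},-\zeta_n$ by $O(c_0)$, so we can solve for $\zeta$ and set $\xi=E(\omega)$. Since $\phi_i$ is odd, the coefficient in the opposite wedge is the negative of the marked one, up to $O(c_0)$. $\square$

Let $\mathcal G_j(u)$ be the minimum of $J$ in $\Omega\cap B^j$ minus its minimum in $\Omega_0\cap B^j$, both with boundary values $u$. These problems are strictly convex because $R_j$ is small.

Below, $\Lambda$ denotes an exponent that may change from line to line and is bounded by an absolute constant times $d^{5/6}$. Thus $\Lambda=o(d)$.

**Lemma 8.** *Let $c_0$, then $\theta$, and then $\varepsilon$ be small. For $(\omega,\mu,f)\in D_j\times\mathcal B$, the functional $\mathcal G_j$ extends holomorphically to a ball of radius $W_j^{-\Lambda}/C'$ about the function $u$ of Lemma 7. It is bounded there by $C\varepsilon^\beta W_j^{\Lambda-\sigma}$ and depends continuously on $k_j$. Moreover,*
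$$\mathcal G_j(u)=(\varepsilon k_j)^\beta q_j(\omega,\mu,f)-\varepsilon k_j\big(c\,\Phi_j(\omega)+e_j(\omega,\mu,f)\big). \tag{13}$$
*The function $q_j$ is holomorphic and bounded by $C$ on all of $D\times\mathcal B$. At $(\mu^0,0)$ it is a quadratic form $\tilde Q_j(\xi)$, with $\tilde Q_j-Q_j=O(c_0+\theta)$. Finally,*
$$|e_j|\le C(c_0^2+\theta)\ \text{ for coarse models},\qquad|e_j|\le C\theta W_j^{4-2\kappa}\ \text{ for the others}.$$

*Proof.* We drop the index on $r$ and $R$. Let $h$ solve $-\Delta h=Vh$ in $\Omega_0\cap B^j$ with boundary values $u$, and put $g=r^{-\gamma}h((0,z_j)+r\,\cdot)$. By (11), the map $u\mapsto g|_{B_1}$ has norm at most $CR^{-\gamma-1}$. Compare $h$ with the first mode and use (10) and (11). This gives
$$\|g-H_\xi\|_{H^1(B_1)}\le Cz_j$$
on marked wedges, with an additional $Cc_0$ on the others.

Write a rescaled competitor as $\chi g+w$, where $w\in H_0^1(\mathcal M\cap B_{R/r})$. Use the equation for $g$ and eliminate the interior of $K$. The difference of energies becomes $r^{2\gamma+2}$ times
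$$\mathcal E'(g,w)+\mathcal N(v,r^2\mu). \tag{14}$$
Here $v$ is the harmonic replacement of $w$ in $K$. The form $\mathcal E'$ is (3) with the potential $-r^2V$ included, outside $K$, in the first and last terms. By Hardy's inequality, $\mathcal E'-\mathcal E=O(R^2)$.

First omit $\mathcal N$. The critical point is then linear in $g$, and the critical value is a bounded quadratic form in $g$. The minimizer defining $Q_j$ has energy norm $O(r/R)$ outside $B_{R/(2r)}$, by separation of variables. Hence the critical value is $Q_j(\xi)+O(c_0+\theta)$, and
$$v=U_\xi+O(z_j) \tag{15}$$
for a singular model, whose cube is joined only to marked wedges. For a coarse model the error in (15) is $O(c_0+\theta)$.

By Lemma 6(ii), $v$ lies in $\mathcal O$ with margin $W_j^{-4}/C$. On that margin, $\mathcal N$ is holomorphic and $O(r^2)$. The contraction principle gives a holomorphic critical point of (14). The critical value changes by $\mathcal N(v,r^2\mu)+O(r^4W_j^8)$. For real data this critical point is the minimizer.

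Insert (7), and include the term $-r^2\lambda\int_Kv^2$ in $q_j$. By Cauchy's estimate, $|\Phi(v)-\Phi_j|$ is at most $CW_j^4$ times the error in (15). Since $r\le R^2$ and $|c|\le2c_0$, we obtain (13) and the bounds on $e_j$.

The radius and the bound in the statement follow from $\gamma\kappa=O(d^{5/6})$ and $(1-\beta)\sigma=O(\sqrt d)$. Continuity for $r>0$ follows by a radial change of variables, and $\mathcal G_j=O(r^{2\gamma+2})$ as $r\to0$. $\square$

### 3.5. The main result

**Theorem 1.** *For every $N\ge4$ there is a bounded connected open set $\Omega\subset\mathbb R^N$ such that $\Sigma(\Omega)$ contains a nonempty open subset of $\mathbb R^2$.*

*Proof.* Replacing $\Omega$ by $\Omega\times(0,\pi)$ and multiplying a solution by the sine of the new variable translates $\mu$ by $(1,1)$. So we may take $N=4$.

By Lemma 6(iv), there is a constant $A$, independent of $c_0,\theta,\varepsilon$, with $\sum_{j\notin\mathcal I}k_j(\varphi)^\beta\|\tilde Q_j\|\le A/2$. Consider the convex set
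$$\mathcal P=\{(\varphi,q)\text{ real}:\|\varphi\|_\sigma\le1,\ \|q\|\le A\},$$
which is compact in the uniform norm. Each of its points determines all the strengths. By Lemma 6(iii), the resulting $\Omega$ is connected. From now on, $\mu=\mu^0+\varepsilon^2\mathfrak m(\omega)$ with $\omega\in\mathcal C$.

*Step 1: switching on the models.* For $0\le\tau\le\infty$, put $\tau_i=\min\{1,(\tau-i+1)^+\}$. For finite $\tau$, let $j$ be the index with $j-1\le\tau<j$. With $u$ as in Lemma 7, we solve
$$f_i=\tau_i\,\mathcal G_i'\big(u(\omega,\mu,f)\big),\qquad i=1,2,\dots. \tag{16}$$
By Lemma 8 and Cauchy's estimate, the $i$th term and its first derivatives are bounded in $Z$ by $C'\varepsilon^\beta W_i^{\Lambda-\sigma}$.

By Lemma 1(b) and (e), (16) is a contraction for $\|\cdot\|_{\sigma_0}$. The same estimates, applied to the iterates, give
$$\|f\|_{\sigma_1}+\|p\|_{\sigma_1}\le C'\varepsilon^\beta,\qquad\|f\|_\sigma+\|p\|_\sigma\le C'\varepsilon^\beta W_j^\Lambda. \tag{17}$$
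In the second estimate only the indices $i\le j$ occur, and $j\le CW_j^\kappa$.

The derivative of the right side of (16) with respect to $f$ obeys the same two bounds. Differentiate (16) and sum the Neumann series by Lemma 1(b). This gives $\|\partial_\omega f\|_{\sigma_0}\le C'\varepsilon^\beta$, where $\partial_\omega$ is taken at fixed $\mu$. It also gives
$$\|\mathcal G_j(u)\|_a+\|\partial_\tau\zeta\|_a\le C'\varepsilon^\beta W_j^{a-\sigma+\Lambda},\qquad a\in\{\sigma_0,\sigma_1,\sigma\}. \tag{18}$$

Put $F_\tau=\hat J(u)+\sum_i\tau_i\mathcal G_i(u)$. By (9) and (16), the derivative of this functional at $u$ is $\sum p_i\psi_i$. Homogeneity and the chain rule yield
$$2F_\tau=p\cdot\zeta,\qquad\partial_\omega F_\tau=p\cdot\partial_\omega\zeta,\qquad\partial_\tau F_\tau=\mathcal G_j(u)+p\cdot\partial_\tau\zeta. \tag{19}$$
In the $\sigma_0$-norm, the square matrix $(\zeta,\partial_\omega\zeta)$ is within $C'\varepsilon^\beta$ of an affine matrix with constant nonzero determinant. The first two identities and Lemma 1(c) therefore give
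$$\|p\|_{\sigma_0}\le C'\|F_\tau\|_{\sigma_1}. \tag{20}$$

*Step 2: choosing the strengths.* The term $p\cdot\partial_\tau\zeta$ is not yet known to be integrable in the $\sigma$-norm, so we truncate it. Put
$$\vartheta_\tau=\min\Big\{1,\frac{\varepsilon^{1/2}W_j^{-d/20}}{\|p\|_{\sigma_0}}\Big\},\qquad G=F_0+\int_0^\infty\big(\mathcal G_j(u)+\vartheta_\tau\,p\cdot\partial_\tau\zeta\big)\,d\tau,$$
with $\vartheta_\tau=1$ if $p=0$. By Lemma 1(b), (17), and (18),
$$\|\vartheta_\tau\,p\cdot\partial_\tau\zeta\|_\sigma\le C'\varepsilon^{\beta+1/2}W_j^{\Lambda-d/20}.$$
The integral of this bound is $o(\varepsilon)$. Also, $\|F_0\|_\sigma\le C'\varepsilon^2$.

Insert (13). By Lemma 1(e) and (17), replacing every $q_j$ by $\tilde Q_j$ costs at most $C'\varepsilon^{2\beta}$ in total. The terms containing $e_j$ contribute at most $C\varepsilon(c_0^2+\theta)$, because $\sum W_j^{36-2\kappa}<\infty$. By Lemma 6(iii) and (iv),
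$$G=\varepsilon^\beta\tilde q-\varepsilon c_0(\varphi+\mathcal R),\qquad\tilde q=\sum_jk_j^\beta\tilde Q_j,$$
where
$$\|\mathcal R\|_\sigma\le\tfrac12+C(c_0+\theta/c_0)+o(1),\qquad\|q-\tilde q\|\le\tfrac A2+C(c_0+\theta).$$
The term $o(1)$ tends to zero with $\varepsilon$, uniformly on $\mathcal P$.

Choose $c_0$, then $\theta$, and then $\varepsilon$ small. The map
$$(\varphi,q)\longmapsto(-\mathcal R,\ q-\tilde q)$$
then sends $\mathcal P$ into itself.

This map is continuous. Indeed, for fixed $\tau$, the solution of (16) depends continuously on finitely many strengths. By (17) and compactness, so does $\|p\|_{\sigma_0}$. The integral defining $G$ converges uniformly by (18). Schauder's theorem gives a fixed point, and at this point $G=0$. We fix the corresponding domain $\Omega$.

*Step 3: removing the truncation.* Suppose that $\vartheta=1$ on $[0,\tau)$, which is vacuous for $\tau=0$. By (19) and $G=0$, the function $-F_\tau$ equals the part of the integral over $[\tau,\infty)$. Since $\sigma-\sigma_1=d/12$, estimates (17), (18), and (20) give
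$$\|p\|_{\sigma_0}\le C'\varepsilon^\beta\sum_{i\ge j}W_i^{\Lambda-d/12}\le\tfrac12\varepsilon^{1/2}W_j^{-d/20}. \tag{21}$$
By continuity in $\tau$, the equality $\vartheta=1$ persists beyond $\tau$. Hence it holds for all $\tau$, and so does (21).

As $\tau\to\infty$, the solutions of (16) converge to the solution for $\tau=\infty$. For that solution, $p=0$ at every $\omega\in\mathcal C$.

*Step 4: recovering solutions.* Fix $\omega$. By Step 3, $u$ is a critical point of $\hat J+\sum_j\mathcal G_j$. Replace it, inside each handle zone and each $B^j$, by the minimizer of $J$ with the same boundary values.

The resulting function $\tilde u$ is nonzero and has finite energy. Its product with any smooth cutoff vanishing near the origin lies in $H_0^1(\Omega)$. A point has zero capacity, so $\tilde u\in H_0^1(\Omega)$. The support of a test function meets only finitely many balls $B^j$. Differentiating the local minima with respect to their boundary values therefore shows that $J'(\tilde u)=0$.

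It remains to check the signs. By Lemma 3, $\tilde u$ has the correct sign on the boundary of each $K'$. Thus $w=\tilde u^-1_{\Omega^+}$ is an admissible test function, and
$$\int|\nabla w|^2-\mu_+w^2=0.$$
This quadratic form is coercive on $\bigcup B^j$, since the balls are small. It is also coercive on the positive half-rooms with $\overline{K'}$ removed, since their first eigenvalue exceeds $\lambda_0$.

Split $w$ between these two sets by a quadratic partition of unity that is logarithmic in $|X-(0,z_j)|$ between the radii $R_j^2$ and $R_j$. By the angular Poincaré inequality in the wedges, the localization error is at most $C|\log\theta|^{-2}\|\nabla w\|^2$. Hence $w=0$ for small $\theta$. The same argument applies to $\Omega^-$.

So $\tilde u$ solves (2). Since $\mathfrak m$ is onto, $\Sigma(\Omega)$ contains the square $\mu^0+\varepsilon^2[0,1]^2$. $\square$

**Corollary 1.** *For every $N\ge4$ there are a bounded connected open set $\Omega\subset\mathbb R^N$ and a nonempty open interval $\mathcal J$ such that $-\Delta u-|u|=\lambda u$ has a nonzero solution $u_\lambda\in H_0^1(\Omega)$ for every $\lambda\in\mathcal J$.*

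*Proof.* The square above has an interior point with $c>0$. Dilating the domain by $\sqrt c$ divides the spectrum by $c$ and moves that point onto the line $c=1$. $\square$

*Remark 1.* The boundary of $\Omega$ is not Lipschitz, and the sizes of the chambers come from a fixed point theorem. Theorem 1 makes no assertion about smooth domains or about $N=2,3$.

## 4. Examples

In both examples, $\Omega$ and $\mathcal J$ are those of Corollary 1.

*Example 1.* Consider the absolute value heat equation $r_t-\Delta r-|r|=0$ in $\Omega$, with zero boundary values. For each $\lambda\in\mathcal J$ it has the solution $e^{-\lambda t}u_\lambda$. Its exact decay rates therefore fill an interval, whereas those of the linear heat equation on the same domain form a discrete set.

*Example 2.* Let $A_h$ be the standard finite difference matrix for $-\Delta$, with zero exterior values, on the nodes of $h\mathbb Z^N$ at distance greater than $2\sqrt N\,h$ from the complement of $\Omega$. Put
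$$s_h(\lambda)=\min_{\|x\|_2=1}\big\|(A_h-\lambda I)x-|x|\big\|_2.$$
For fixed $h$, this function has finitely many zeros. Nevertheless, $s_h(\lambda)\to0$ as $h\to0$ for every $\lambda\in\mathcal J$.

To prove this, let $g_h$ consist of the cell averages of $g=\lambda u_\lambda+|u_\lambda|$, and put $x_h=A_h^{-1}g_h$. The multilinear interpolants of $x_h$ are bounded in $H_0^1(\Omega)$. Testing with smooth functions shows that every weak limit solves $-\Delta w=g$. By Rellich's theorem, $x_h\to u_\lambda$ in $L^2$. The residual $g_h-\lambda x_h-|x_h|$ therefore tends to zero in $L^2$, while the norm of $x_h$ has a positive limit.

Thus the best constant in the a priori bound for (1) blows up under mesh refinement for a whole interval of shifts.

## 5. Conclusion

We have shown that, on a suitable nonsmooth bounded domain in any dimension $N\ge4$, the Fučík spectrum of the Dirichlet Laplacian has interior points. A degenerate finite system of absolute value equations can always be repaired by an arbitrarily small shift. For the elliptic equation this can be impossible, even when the coefficient of $|u|$ is perturbed as well. Our construction leaves open whether such domains exist in dimensions two and three.
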